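# Minimax Regret for Decentralized Reinforcement Learning with Hierarchical Information Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two cooperating agents control an episodic Markov decision process (MDP). In every step a leader acts first and a follower acts after seeing her action, while she never sees his. Kao, Wei and Subramanian (2022) obtained $\tilde O(\sqrt{H^7S^2ABT})$ regret without communication and without either agent simulating the other, and asked for a tighter bound. Here $H$ is the horizon, $S$ the number of states, $A$ and $B$ the numbers of actions, and $T$ the number of episodes. Under the same restrictions, we obtain $\tilde O(\sqrt{H^4SABT})$ for arbitrary initial states. For a fixed initial distribution, we obtain $\tilde O(\sqrt{H^3SABT})$ plus a lower-order term, which is minimax optimal when transitions may depend on the step. Both bounds hold even if the agents receive private reward samples. We also show that a leader who knows only the follower's regret guarantee can be forced to suffer $\Omega(\sqrt{H^3SABT})$ regret, even with step-independent transitions.

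## 1. Introduction

Agents that learn together rarely see the same data. An agent who cannot observe her partner's actions cannot tell whether a poor outcome is her fault or his, and her environment drifts as he learns. One remedy is to exchange messages, possibly by encoding them in actions. Another is the common information (CI) approach (Nayyar et al., 2013), in which all agents run identical copies of one centralized learner. The CI approach recovers single-agent guarantees, but each agent must then reproduce every decision of the others.

Kao et al. (2022) showed that neither remedy is needed under a hierarchical information structure, where a follower observes the leader's action before choosing his own. Their bandit algorithm is near-optimal and treats the follower as a black box. For MDPs, their bound of $\tilde O(\sqrt{H^7S^2ABT})$ is far from the centralized rate. They left open how to tighten it, and whether a black-box reduction exists for MDPs.

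In this paper, we prove three results.

- Theorem 4 gives $\tilde O(\sqrt{H^4SABT})$ regret, with no lower-order term, in a model that contains theirs.
- Theorem 9, the main result, gives $\tilde O(\sqrt{H^3SABT}+H^{7.5}S^3A^2B^2)$ when the initial state is fixed or i.i.d. The leading term improves theirs by a factor of $H^2\sqrt S$. With step-dependent transitions, even a centralized learner cannot do better.
- Theorem 11 shows that a leader who relies only on the follower's regret guarantee cannot beat $\sqrt{H^3SABT}$, even with step-independent transitions.

In our algorithms, neither agent sends messages or computes the other's estimates. They share no randomness, and the leader's tables are not indexed by the follower's actions. The second algorithm uses a timetable that depends only on $S,A,B,H,T$ and the confidence level. With step-independent transitions, the centralized rate is $\sqrt{H^2SABT}$. We do not reach that rate, and Theorem 11 excludes it only for black-box leaders.

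**Related work.** The closest work is Kao et al. (2022), and we know of no later improvement of their bound under the same restrictions. We keep two of their ideas: the follower plans over joint actions, and the leader is made more optimistic than the follower. Xu et al. (2026) obtain $\tilde O(\sqrt{H^5SABT})$, in our notation, by keeping identical joint-action tables or by signaling through observed actions. With private rewards and no observed actions, they report a $T^{2/3}$ rate. Östman et al. (2023), Zhao et al. (2023) and Donahue et al. (2024) study leader–follower learning without state transitions.

Several of our tools come from single-agent learning. The $1/n$ bonus and the planner of Section 4 are due to Lee and Oh (2025). Recursions that lose a factor $1+O(1/H)$ per step appear in Azar et al. (2017) and Jin et al. (2018). Our window index is related to the CUSUM statistic (Page, 1954), and its analysis uses exponential utility (Howard and Matheson, 1972). Trading estimated gaps against coverage follows Agarwal et al. (2014), Simchi-Levi and Xu (2022) and Foster et al. (2021). Lee et al. (2020) use log-barriers on occupancy measures. Qiao et al. (2022) and Zhang et al. (2022) use truncated, multiplicatively accurate models. The new ingredients are the pathwise comparison in Lemma 2, the halving argument in Lemma 8, and the construction in Theorem 11.

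## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\langle u,v\rangle=\sum_z u(z)v(z)$, and we set $1/0=\infty$. The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

**Two-agent hierarchical MDPs.** There are $T$ episodes of $H$ steps and $S$ states. In step $h$, both agents see the state $s$. The leader U1 picks $a\in[A]$. The follower U2 sees $a$ and picks $b\in[B]$, which U1 never sees. We abbreviate
$$x=(h,s,a),\qquad z=(h,s,a,b),\qquad Z=HSAB.$$
The environment then draws $(r^1,r^2,s')$ afresh from an unknown distribution that depends only on $z$. The next state has law $P(\cdot|z)$. Both rewards lie in $[0,1]$ and have mean $R(z)$, and U$i$ sees only $r^i$. We call the MDP *stationary* if the distribution does not depend on $h$. The model of Kao et al. (2022) is the stationary one with $r^1=r^2$.

A policy $\pi=(\mu,\nu)$ consists of distributions $\mu(a|h,s)$ and $\nu(b|x)$. Every randomized Markov policy over joint actions has this form. Let $V_h^\pi$ be its value function, let $V_{*,h}(s)$ and $Q_*(z)$ be the optimal values, and put $Q_*(x)=\max_bQ_*(x,b)$. All value functions vanish at step $H+1$. If $\pi_t$ is played in episode $t$, the regret is
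$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(V_{*,1}(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big).$$
For a given initial state $s_1$, let $g(\pi)=V_{*,1}(s_1)-V_1^\pi(s_1)$. Let $d^\pi(z)$ and $d^\pi(x)$ be the probabilities that $\pi$ visits $z$ and $x$.

**Probability conventions.** Fix $\delta\in(0,1)$ and put $\iota=3\log(2ZT/\delta)$. We regard successive visits to $z$ as reading a pre-drawn i.i.d. sequence of $T$ outcomes. The upper-bound proofs apply the inequalities of Appendix B at most $O(Z^2T^3)$ times, counting all possible sample sizes and windows. The lemmas of Sections 3 and 4 are asserted on the resulting event, which has probability $1-O(\delta)$.

**Benchmark.** Domingues et al. (2021) prove the following for a single agent with $K\ge2$ actions. Suppose $S=3+(K^d-1)/(K-1)\ge6$ for an integer $d$, and that $H\ge3d$ and $T\ge HSK$. Then every algorithm has expected regret at least $\sqrt{H^3SKT}/(48\sqrt6)$ on some step-dependent MDP with a fixed initial state. With $K=AB$, this applies to any pair of agents.

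## 3. Learning Hierarchical MDPs with Window Indices

U1 should not give up on an action while U2 still considers it promising. Kao et al. (2022) ensure this by comparing a model-free leader with a model-based follower. The comparison uses concentration over all value functions, which costs a factor $\sqrt S$. We give both agents the same update rule, chosen so that their estimates can be compared along each sample path.

For a cap $M\ge H$, a slack $L>0$ and nonnegative targets $y_1,\dots,y_n$, define
$$\mathrm{ind}_L(y_1,\dots,y_n)=\min\Big\{M,\ \min_I\frac{L+\sum_{j\in I}y_j}{|I|}\Big\},$$
where $I$ ranges over the nonempty intervals of $[n]$. The empty list has index $M$. Appending a target never increases the index.

Let $v_i=\mathrm{ind}_L(y_1,\dots,y_{i-1})$. Every interval $I$ with last element $i$ satisfies
$$\sum_{j\in I}(v_i-y_j)\le L+M,\tag{1}$$
because $I\setminus\{i\}$ contributes at most $L$ and the last term is at most $M$. So while U2's best index stays above a level, each of his actions falls short of that level by at most $L+M$ in any window. It therefore suffices for U1 to use about $B$ times his slack.

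> **Algorithm 1: Window indices for hierarchical MDPs**
>
> **Parameters:** $\lambda>0$ and $M\ge H$. Put $\eta=\iota/\lambda$.
>
> U1 keeps a list for each $x$, and U2 keeps one for each $z$. In episode $t$:
>
> 1. U1 sets $Q_t^1(x)=\mathrm{ind}_{4B\lambda}(\text{list of }x)$ and $V_{t,h}^1(s)=\max_aQ_t^1(h,s,a)$.
> 2. U2 sets $Q_t^2(z)=\mathrm{ind}_{2\lambda}(\text{list of }z)$ and $V_{t,h}^2(s)=\max_{a,b}Q_t^2(h,s,a,b)$.
> 3. In each step, U1 plays an $a$ maximizing $Q_t^1(h,s,a)$. Given $a$, U2 plays a $b$ maximizing $Q_t^2(h,s,a,b)$. Each fixes a private tie-breaking rule before the episode.
> 4. After the episode, U1 appends $y^1=r^1+\eta+V_{t,h+1}^1(s')$ to the list of each visited $x$. U2 appends $y^2=r^2+V_{t,h+1}^2(s')$ to the list of each visited $z$.

The next three lemmas concern a run of $N\le T$ episodes with $\lambda\ge2M\iota$. Their proofs are in Appendix A. The first shows that U2 is nearly optimistic. Its second part is needed only in Section 4.

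**Lemma 1.** *For all $t\le N$ and $z$, we have $Q_t^2(z)\ge Q_*(z)-\eta H^2/8$. Moreover, if $n(z)$ is the number of visits to $z$ in the run, then for all $t\le N$ and all $z,\pi,s_1$,*
$$V_{t,1}^2(s_1)\ge V_1^\pi(s_1)+\tfrac12d^\pi(z)\min\{M-H,\lambda/n(z)\}-\eta H^2/4.$$

The second passes this optimism to U1.

**Lemma 2.** *For all $t\le N$ and $x$, we have $Q_t^1(x)\ge\max_bQ_t^2(x,b)$.*

The third shows that U1's estimates are close to what the agents actually earn.

**Lemma 3.** $\ \sum_{t\le N}\big(V_{t,1}^1(s_{t,1})-V_1^{\pi_t}(s_{t,1})\big)=O\big(\iota H^2N/\lambda+\iota HZ\lambda\big)$.

**Theorem 4.** *For arbitrary initial states, Algorithm 1 with $M=H$ and $\lambda=\sqrt{T/(SAB)}$ satisfies $\mathrm{Reg}(T)=O(\iota\sqrt{H^4SABT})$ with probability $1-O(\delta)$.*

*Proof.* If $\lambda<2H\iota$, then $\mathrm{Reg}(T)\le HT\le2\iota H^2\sqrt{SABT}$. Otherwise, Lemmas 1 and 2 give $V_{*,1}\le V_{t,1}^1+\eta H^2/8$. Lemma 3 then bounds the regret by $O(\iota H^2T/\lambda+\iota HZ\lambda)$, and both terms equal $\iota H^2\sqrt{SABT}$. ∎

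### 3.1 Extension to deep hierarchies

Suppose that $D$ agents with a common reward act in order, and that agent $d$ has $A_d\ge2$ actions and sees those of the earlier agents. Let agent $d$ keep a list for each $(h,s,a^1,\dots,a^d)$ and update it as U2 does. Use the slacks $L_D=2\lambda$ and $L_d=A_{d+1}(L_{d+1}+M)$.

The proof of Lemma 2 applies to each consecutive pair of agents, with no reward-noise term. Also $L_1\le4\lambda\prod_{d\ge2}A_d$ when $M\le\lambda$. Hence Theorem 4 holds with $AB$ replaced by $\prod_dA_d$, with a constant independent of $D$. By comparison, the constants in the deep bandit algorithm of Kao et al. (2022) grow like $6^D$.

## 4. Learning Hierarchical MDPs at the Minimax Rate

In this section the initial state $s_1$ is fixed. For i.i.d. initial states, prepend a reward-free step with one state and one action pair. The proofs allow such a step, and the regret changes by $O(H\sqrt{T\iota})$ by Azuma's inequality.

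Algorithm 1 loses a factor $\sqrt H$ because U1 must keep track of a changing partner. We now let U2 change his policy only $O(\iota^2)$ times after a warm-up. Between changes, U1 faces an ordinary MDP and runs a single-agent algorithm from scratch.

The difficulty moves to U2. He can compute a joint policy that explores well, but he can play only his half of it. U1's own exploration supplies the samples he wants on average over $z$, and it may miss the coordinates that matter most. An average guarantee does, however, cover half of the coordinates. U2 therefore retires that half, doubles the exploration weight on the rest, and plans again. After about $\log_2Z$ rounds, no coordinate remains.

Both agents use the following planner, which is that of Lee and Oh (2025) with a different cap. We state it for a single-agent MDP, with $z$ denoting a step, a state and an action. Given counts $n$ and empirical estimates $\hat R,\hat P$, the procedure $\mathsf{Plan}(\lambda,m)$ computes backward in $h$
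$$Q(z)=\min\Big\{m(H-h+1),\ \hat R(z)+\hat PV_{h+1}(z)+\frac{3\lambda}{n(z)}\Big\},\qquad V_h(s)=\max Q(h,s,\cdot).$$
Here $\hat PV(z)=\sum_{s'}\hat P(s'|z)V(s')$, and unvisited $z$ receive the cap. Its *estimated gaps* are $c(z)=V_h(s)-Q(z)\in[0,mH]$.

**Lemma 5.** *Let $m\ge2$, $\lambda\ge8mSH^2\iota$ and $\eta=\iota/\lambda$. For all counts, $V_h\ge V_{*,h}-\eta H^2/8$, and every policy $\pi$ satisfies*
$$V_1(s_1)-V_1^\pi(s_1)\le\tfrac32\big\langle d^\pi,\ c+\min\{mH,5\lambda/n\}\big\rangle+O(\eta H^2),\tag{2}$$
$$V_1(s_1)-V_1^\pi(s_1)\ge\tfrac34\big\langle d^\pi,\ c+\min\{m-1,\lambda/n\}\big\rangle-O(\eta H^2).\tag{3}$$

Let $\theta\le1/16$ be a small universal constant, fixed in the proof of Lemma 8. The constants hidden in Lemmas 5–7 do not depend on it. Put
$$\kappa=\frac\iota\theta,\qquad\Lambda=H\sqrt{\frac TZ},\qquad\xi=\frac{H^2\iota}\Lambda,\qquad\Gamma=\kappa\xi T,\qquad\varepsilon_k=2^{-k}H.$$
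Note that $\xi T=\iota Z\Lambda=\iota\sqrt{H^3SABT}$. U2 measures his uncertainty by
$$\beta(z)=\min\{H,\Lambda/n(z)\},$$
where $n(z)$ counts all visits to $z$ so far.

> **Algorithm 2: Planning with halving for hierarchical MDPs**
>
> If $\Lambda<\kappa SZH^5$, run Algorithm 1 as in Theorem 4. Otherwise proceed as follows, stopping after $T$ episodes.
>
> **Warm-up.** Run Algorithm 1 for $\lceil T/H\rceil$ episodes with $\lambda=\Lambda/H$ and $M=\Lambda/(2SH^2\iota)$. From the resulting counts $n_0$ and empirical kernel $\hat P_0$, U2 forms
> $$\underline P(s'|z)=\frac{\max\{0,\ \hat P_0(s'|z)-6H\iota/n_0(z)\}}{1+1/(3H)},$$
> which is zero if $n_0(z)=0$. Let $q^\pi(z)$ be the visitation probabilities of $\pi$ under this substochastic kernel. U2 sets $c_0=0$.
>
> **Phase $k=0,1,\dots$**
>
> 1. U2 sets $W=\{z:q^\pi(z)>0\text{ for some }\pi\}$.
> 2. Repeat the following *round* $J=\lfloor\log_2Z\rfloor+1$ times.
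>    - U2 finds a policy $\bar\pi=(\bar\mu,\nu)$ minimizing $\langle q^\pi,c_k\rangle-\frac{\varepsilon_k}{|W|}\sum_{z\in W}\log q^\pi(z)$. The second term is omitted if $W$ is empty.
>    - For $\lceil\Gamma/\varepsilon_k\rceil$ episodes, U2 draws his actions from $\nu$. In each episode, U1 acts greedily according to $\mathsf{Plan}(\kappa B\Lambda,\kappa H+1)$, computed from her observations $(x,r^1,s')$ in this round only.
>    - U2 removes from $W$ the $\lceil|W|/2\rceil$ elements with the smallest $q^{\bar\pi}(z)\beta(z)$.
> 3. U2 runs $\mathsf{Plan}(\Lambda,2)$ over joint actions on all his data, and lets $c_{k+1}$ be its estimated gaps.

The vectors $q^\pi$ form the usual flow polytope of $\underline P$, so U2's minimization is a convex program. The uniform policy has a finite objective value, and hence $q^{\bar\pi}>0$ on $W$.

The next three lemmas assume $\Lambda\ge\kappa SZH^5$. Both calls to $\mathsf{Plan}$ then satisfy the conditions of Lemma 5. Proofs are again in Appendix A. The first lemma says that $\underline P$ misses little of any good policy.

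**Lemma 6.** *For every $\pi$, we have $q^\pi\le d^\pi$. Moreover, for every $f$ with values in $[0,2H]$,*
$$\langle d^\pi,f\rangle\le3\langle q^\pi,f\rangle+O(\theta)\,(g(\pi)+\xi).$$

The second says that U1 covers $\bar\pi$ on average, although she does not know it.

**Lemma 7.** *Consider a round of phase $k$ with $g(\bar\pi)\le13\varepsilon_k$. Its regret is $O(\Gamma)$. If the round is completed, then $\xi\le\varepsilon_k/\kappa$, and $\langle d^{\bar\pi},\beta\rangle=O(\varepsilon_k/\kappa)$ at its end.*

The third is the key lemma. Halving turns this average guarantee into accurate gap estimates for all policies at once.

**Lemma 8.** *In every phase $k$ that is started, every policy $\pi$ satisfies*
$$g(\pi)\le6\langle q^\pi,c_k\rangle+\varepsilon_k\qquad\text{and}\qquad\langle q^\pi,c_k\rangle\le2g(\pi)+\varepsilon_k.\tag{4}$$
*Moreover, $g(\bar\pi)\le13\varepsilon_k$ in every round of that phase.*

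These lemmas give the main theorem.

**Theorem 9.** *With probability $1-O(\delta)$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)=O\big(\iota^4\sqrt{H^3SABT}+\iota^2H^{7.5}S^3A^2B^2\big).$$

*Proof.* If $\Lambda<\kappa SZH^5$, then $T<\kappa^2S^2Z^3H^8$, and Theorem 4 gives the second term.

Otherwise, Lemmas 1–3 bound the regret of the warm-up by
$$O(\iota H^2T/\Lambda+\iota Z\Lambda)=O(\xi T).$$
By Lemmas 7 and 8, each round costs $O(\Gamma)$. A completed phase has $\varepsilon_k\ge\kappa\xi\ge H/\sqrt T$, so $O(\iota)$ phases are started. Each has at most $J\le\iota$ rounds. The total is $O(\iota^2\Gamma)=O(\iota^4\sqrt{H^3SABT})$. ∎

## 5. Learning with a Black-Box Follower

In a stationary MDP, a centralized learner saves another factor $\sqrt H$ by pooling samples across steps. One might hope that U1 inherits this saving whenever U2 learns at the pooled rate, in the following sense.

**Assumption 10.** *Against every leader, at all times and for all $(s,a)$, the sum of $Q_*(h,s,a)-Q_*(h,s,a,b)$ over the past visits to $(s,a)$ is at most $\sqrt{HB\,n(s,a)}$. Here the visits, and their number $n(s,a)$, are pooled over all steps.*

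By Cauchy–Schwarz, such a follower contributes at most $\sqrt{H^2SABT}$ to the regret. For $H=S=1$, the assumption implies the one under which Kao et al. (2022) attain the centralized bandit rate. The analogous statement for MDPs is false.

**Theorem 11.** *Let $S\ge4$, $A\ge H\ge2$, $B\ge2$ and $T\ge4H^5SAB$. For every algorithm of U1, there are a stationary MDP with common rewards and i.i.d. initial states, and a follower satisfying Assumption 10 on it, such that $\mathbb E[\mathrm{Reg}(T)]=\Omega(\sqrt{H^3SABT})$.*

The proof is in Appendix A. U2 spends his whole allowance for $(s,a)$ at one step, and U1 does not know which. This follower depends on the instance. The theorem thus limits leaders that must work with every follower satisfying Assumption 10, and it does not cover jointly designed pairs of algorithms.

## 6. Conclusion and Future Directions

For step-dependent MDPs with a fixed initial distribution, the hierarchical structure lets two agents match the centralized leading-order regret, up to logarithms, without communication or mutual simulation. It remains open whether this rate is attainable for arbitrary initial states, and how far the lower-order term can be reduced. For stationary MDPs, any method that removes the last factor $\sqrt H$ must use more about the follower than Assumption 10.

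## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. ICML, 2014.
- M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.
- K. Donahue, N. Immorlica, M. Jagadeesan, B. Lucier, A. Slivkins. Impact of decentralized learning on player utilities in Stackelberg games. arXiv:2403.00188, 2024.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- R. Howard, J. Matheson. Risk-sensitive Markov decision processes. Management Science, 1972.
- C. Jin, Z. Allen-Zhu, S. Bubeck, M. Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
- H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. ALT, 2022.
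- C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- A. Nayyar, A. Mahajan, D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. IEEE Transactions on Automatic Control, 2013.
- J. Östman, A. Gattami, D. Gillblad. Decentralized online bandit optimization on directed graphs with regret bounds. arXiv:2301.11802, 2023.
- E. S. Page. Continuous inspection schemes. Biometrika, 1954.
- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.
- D. Simchi-Levi, Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. Mathematics of Operations Research, 2022.
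- L. Xu, K. Bi, W. Chang. Decentralized multi-player Q-learning in episodic Markov decision processes with information asymmetry. arXiv:2608.12753, 2026.
- Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.
- G. Zhao, B. Zhu, J. Jiao, M. Jordan. Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518, 2023.

## Appendix A. Omitted Proofs

**Proof of Lemma 1.** We use the functions $\Psi^f$ of Lemma 13 with the reward $r^2$. Apply Lemma 13(c) to every $z$ and every interval, for $f=0$ and for each function
$$f=\min\{M-H,\lambda/n\}\mathbf 1_{z_0},\qquad n\in\{0,\dots,T\},$$
where $z_0$ is arbitrary. This is a deterministic family. Its members satisfy $2\eta\max f\le1$ and $\Psi^f\le M$.

Now take $f=0$, or the member with $n=n(z_0)$. We show by backward induction on $h$ that $Q_t^2\ge\Psi^f$ for all $t\le N$. If this holds at step $h+1$, every target at step $h$ is at least $r^2+\Psi_{h+1}^f(s')$. So every interval $I$ in the list of $z$ satisfies
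$$\frac{2\lambda+\sum_{j\in I}y_j^2}{|I|}\ge\Psi^f(z)-f(z)+\frac\lambda{|I|}\ge\Psi^f(z).$$
The last step uses $|I|\le n(z_0)$ when $z=z_0$. Since also $M\ge\Psi^f(z)$, the induction is complete. The two claims now follow from Lemma 13(a) and (b). ∎

**Proof of Lemma 2.** Over successive visits to $x$, the differences $r_j^2-r_j^1$ are martingale differences bounded by $1$. We pad this sequence with zeros after the last visit. By Lemma 12(a), every interval $I$ of visits satisfies
$$\sum_{j\in I}(r_j^2-r_j^1-\eta)\le\lambda.\tag{5}$$

We use backward induction on $h$, for all $t$ together. Fix $x$ and $t$, let $v=\max_bQ_t^2(x,b)\le M$, and let $I$ be an interval of visits to $x$ before episode $t$. Let $I_b\subseteq I$ consist of the visits at which U2 played $b$.

If $I_b$ is nonempty, it is an interval in the list of $(x,b)$. At its last visit $b$ was greedy. Since indices never increase, the index of $(x,b)$ was then at least $v$. By (1),
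$$\sum_{j\in I_b}(v-y_j^2)\le2\lambda+M\le3\lambda.$$
The induction hypothesis gives $y_j^2-y_j^1\le r_j^2-r_j^1-\eta$. Summing over $b$ and using (5),
$$\sum_{j\in I}(v-y_j^1)\le3B\lambda+\lambda\le4B\lambda.$$
This holds for every $I$, so $Q_t^1(x)\ge v$. ∎

**Proof of Lemma 3.** Fix $x$. Let $v_j$ be U1's index at the $j$-th visit to $x$, and put $\psi(x)=\max\{0,Q_*(x)-\eta H^2/8\}$. By Lemmas 1 and 2, $v_j-\psi(x)\in[0,M]$.

Let $\gamma=1-1/(2H)$ and $p=\lceil2H\log T\rceil$. Split $[0,M]$ into the ranges $(M\gamma^{i+1},M\gamma^i]$ for $0\le i<p$, and the remainder $[0,M\gamma^p]\subseteq[0,M/T]$. The visits for which $v_j-\psi(x)$ lies in a given range form an interval. If $j'$ is its last element, every $j$ in it satisfies
$$v_j-v_{j'}\le\frac{v_j-\psi(x)}{2H}+\frac MT.$$
Applying (1) to each of these $O(H\iota)$ intervals gives
$$\sum_j(v_j-y_j^1)\le\frac1{2H}\sum_j(v_j-\psi(x))+O(\iota HB\lambda).\tag{6}$$

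Let $G_{t,h}=\sum_{k\ge h}r_{t,k}^1$ and $D_h=\sum_t(V_{t,h}^1(s_{t,h})-G_{t,h})$. U1 is greedy, so $V_{t,h}^1(s_{t,h})=Q_t^1(x_{t,h})$. Therefore
$$D_h-D_{h+1}=\sum_t\big(Q_t^1(x_{t,h})-y_{t,h}^1\big)+\eta N.$$
Given the history up to $x_{t,h}$, the mean of $G_{t,h}$ is at most $Q_*(x_{t,h})$. Lemma 12(a) then gives
$$\sum_t\big(Q_t^1(x_{t,h})-\psi(x_{t,h})\big)\le D_h+E,\qquad E:=2\eta H^2N+\lambda.$$
Summing (6) over the $SA$ values of $x$ at step $h$, we obtain
$$\gamma(D_h+E)\le D_{h+1}+E+\eta N+O(\iota Z\lambda).$$
Since $D_{H+1}=0$ and $\gamma^{-H}\le2$, it follows that $D_1+E=O(\eta H^2N+\iota HZ\lambda)$. Finally, Lemma 12(a) gives $\sum_t(G_{t,1}-V_1^{\pi_t}(s_{t,1}))\le E$. So the sum in the lemma is at most $D_1+E$. ∎

**Proof of Lemma 5.** Lemma 13(c) with $f=0$ and $I=[n(z)]$ gives $Q\ge\Psi^0$ by backward induction. The first claim follows from Lemma 13(a).

Let $\sigma^2(z)=\mathrm{Var}(r+V_{*,h+1}(s')\mid z)$ and
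$$\omega(z)=\eta\sigma^2(z)+\frac1{4H}P|V_{h+1}-V_{*,h+1}|(z).$$
Apply Lemma 12(b) to $r+V_{*,h+1}(s')$, and to each transition frequency with $\alpha=1/(4H)$. At every visited $z$, this gives
$$|\hat R-R+(\hat P-P)V_{*,h+1}|\le\eta\sigma^2+\frac\lambda n,$$
$$|(\hat P-P)(V_{h+1}-V_{*,h+1})|\le\frac1{4H}P|V_{h+1}-V_{*,h+1}|+\frac{8mSH^2\iota}n.$$
The two errors sum to at most $\omega+2\lambda/n$. Put $\rho=Q-R-PV_{h+1}$. We always have $\rho\le mH$, and $\rho\ge m-1$ when the cap is active. Hence, at every $z$,
$$\min\{m-1,\lambda/n\}-\omega\le\rho\le\min\{mH,5\lambda/n\}+\omega.\tag{7}$$

Next we bound the total variance. Along a trajectory of $\pi$, write $V_{*,h}$ for $V_{*,h}(s_h)$. Then
$$\begin{aligned}
\langle d^\pi,\sigma^2\rangle
&=\mathbb E^\pi\sum_h\big[(r_h+V_{*,h+1})^2-Q_*(z_h)^2\big]\\
&\le\mathbb E^\pi\sum_h\big[2Hr_h+(V_{*,h+1}^2-V_{*,h}^2)+2H(V_{*,h}-Q_*(z_h))\big]\\
&\le2HV_1^\pi(s_1)+2Hg(\pi)\le2H^2.
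\end{aligned}$$

Let $\Sigma=\langle d^\pi,\omega\rangle$ and
$$u_h=\mathbb E^\pi[V_h(s_h)-V_h^\pi(s_h)]=\sum_{k\ge h}\mathbb E^\pi[(c+\rho)(z_k)].$$
Since $c+\rho\ge-\omega$, we have $u_h\le u_1+\Sigma$ for every $h\le H+1$. The first claim gives $|V_h-V_{*,h}|\le V_h-V_h^\pi+\eta H^2/4$. Thus
$$\Sigma\le2\eta H^2+\tfrac14\big(u_1+\Sigma+\eta H^2/4\big),$$
and so $\Sigma\le u_1/3+3\eta H^2$. Substituting this and (7) into $u_1=\langle d^\pi,c+\rho\rangle$ proves (2) and (3). ∎

**Proof of Lemma 6.** The warm-up parameters satisfy
$$\lambda=2SH\iota M,\qquad M\ge\frac{ZH^3}{2\theta}\ge2H,\qquad\eta H^2=H\xi.$$
The sum in Lemma 3 is $O(\xi T)$ and has at least $T/H$ terms. So some warm-up episode has $V_{t,1}^1(s_1)\le V_{*,1}(s_1)+O(H\xi)$.

Put $\ell(z)=\min\{1,SH\iota/n_0(z)\}$, so that $\min\{M-H,\lambda/n_0(z)\}\ge M\ell(z)/2$. Lemmas 1 and 2, applied at that episode, give $\frac M4d^\pi(z)\ell(z)\le g(\pi)+O(H\xi)$ for all $z$ and $\pi$. Summing over $z$,
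$$H^2\langle d^\pi,\ell\rangle\le O(ZH^3/M)\,(g(\pi)+\xi)=O(\theta)\,(g(\pi)+\xi).\tag{8}$$

Lemma 12(b) with $\alpha=1/(3H)$ gives, entrywise,
$$\underline P\le P\le(1+1/H)\underline P+18H\iota/n_0.$$
The left inequality implies $q^\pi\le d^\pi$.

Let $P^\circ=\min\{P,(1+1/H)\underline P\}$. Run $\pi$ under $P$, and mark each transition $(z,s')$ with probability $1-P^\circ(s'|z)/P(s'|z)$. The probability of reaching $z$ with no earlier mark is at most $(1+1/H)^Hq^\pi(z)\le3q^\pi(z)$. The transition out of $z$ is marked with probability at most $18\ell(z)$. The sum of $f$ along any trajectory is at most $2H^2$. Hence
$$\langle d^\pi,f\rangle\le3\langle q^\pi,f\rangle+36H^2\langle d^\pi,\ell\rangle,$$
and (8) completes the proof. ∎

**Proof of Lemma 7.** Condition on the history before the round. Since $\nu$ is fixed, U1 faces a single-agent MDP in which her policy $\mu$ has value $V^{(\mu,\nu)}$. We apply Lemma 5 to this MDP with $\lambda=\kappa B\Lambda$ and $m=\kappa H+1$, so that $\eta H^2\le\xi$. Let $V_t$ be her planner's value at $s_1$ in episode $t$, and let $n_t$ be her counts.

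Her greedy policy has zero estimated gaps. By (2),
$$V_t-V_1^{\pi_t}(s_1)\le\tfrac32\mathbb E[Y_t\mid\text{past}]+O(\xi),\qquad Y_t=\sum_h\min\Big\{mH,\frac{5\lambda}{n_t(x_{t,h})}\Big\}.$$
We have $Y_t\le mH^2\le\lambda/\iota$ and $\sum_tY_t\le HSA(mH+5\lambda\iota)=O(\Gamma)$. Lemma 12(c) therefore gives
$$\sum_t\big(V_t-V_1^{\pi_t}(s_1)\big)=O(\Gamma).\tag{9}$$
Also, $V_t\ge V_1^{\bar\pi}(s_1)-\xi\ge V_{*,1}(s_1)-13\varepsilon_k-\xi$. The round has at most $\min\{T,\lceil\Gamma/\varepsilon_k\rceil\}$ episodes and $\varepsilon_k\le H\le\Gamma$. So its regret is $O(\Gamma)$.

Suppose the round is completed. Then $\Gamma/\varepsilon_k\le T$, which means $\xi\le\varepsilon_k/\kappa$. By (9), some episode has $V_t\le V_{*,1}(s_1)+O(\varepsilon_k)$. Apply (3) to $\bar\mu$ in that episode. With $N(x)\ge n_t(x)$ denoting the number of visits to $x$ in the round, we get
$$\sum_xd^{\bar\pi}(x)\min\{H,B\Lambda/N(x)\}=O(\varepsilon_k/\kappa).\tag{10}$$

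Lemma 12(c), applied to U2's draws at $x$, gives $N(x)\nu(b|x)\le2n(x,b)+2\iota$ at the end of the round. If $N(x)\nu(b|x)\ge4\iota$, then $n(x,b)\ge N(x)\nu(b|x)/4$. Otherwise $4\Lambda/(N(x)\nu(b|x))\ge\Lambda/\iota\ge H$. In both cases,
$$\beta(x,b)\le\min\Big\{H,\frac{4\Lambda}{N(x)\nu(b|x)}\Big\}.$$
Hence $\sum_b\nu(b|x)\beta(x,b)\le\min\{H,4B\Lambda/N(x)\}$, and (10) gives the last claim. ∎

**Proof of Lemma 8.** For $k=0$, (4) holds because $c_0=0$ and $\varepsilon_0=H$. Assume (4) for phase $k$.

*The planned policy is good.* Consider a round and write $q=q^{\bar\pi}$. First-order optimality in the direction $q^\pi-q$ gives, for every $\pi$,
$$\langle q,c_k\rangle+\frac{\varepsilon_k}{|W|}\sum_{z\in W}\frac{q^\pi(z)}{q(z)}\le\langle q^\pi,c_k\rangle+\varepsilon_k\le2(g(\pi)+\varepsilon_k).\tag{11}$$
The sum is absent if $W$ is empty. Taking $\pi$ optimal gives $\langle q,c_k\rangle\le2\varepsilon_k$. So $g(\bar\pi)\le13\varepsilon_k$ by (4), and Lemma 7 applies. From now on, suppose the phase is completed. Then $\xi\le\theta\varepsilon_k$.

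*Halving covers all policies.* At the end of a round, Lemmas 6 and 7 give $\langle q,\beta\rangle=O(\varepsilon_k/\kappa)$. Let $W'$ be the set removed from $W$ in that round. Each $z\in W'$ has $q(z)\beta(z)\le2\langle q,\beta\rangle/|W|$. By (11), for every $\pi$,
$$\sum_{z\in W'}q^\pi(z)\beta(z)\le\frac{2\langle q,\beta\rangle}{|W|}\sum_{z\in W}\frac{q^\pi(z)}{q(z)}=O(1/\kappa)\,(g(\pi)+\varepsilon_k).$$
After $J\le\iota$ rounds, every $z$ with $q^\pi(z)>0$ has been removed. Since $\beta$ never increases, at the end of the phase $\langle q^\pi,\beta\rangle=O(\theta)(g(\pi)+\varepsilon_k)$. Lemma 6 then gives
$$\langle d^\pi,\beta\rangle=O(\theta)\,(g(\pi)+\varepsilon_k).\tag{12}$$

*The new gaps are accurate.* Let $V$ be the output of U2's planner and put $u=V_1(s_1)-V_{*,1}(s_1)$. By Lemma 5, $u\ge-\xi$. Since $\min\{2H,5\Lambda/n\}\le5\beta$, (2) and (12) give
$$u+g(\pi)\le\tfrac32\langle d^\pi,c_{k+1}\rangle+O(\theta)\,(g(\pi)+\varepsilon_k).\tag{13}$$
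For the planner's greedy policy, the inner product vanishes. So $u\le O(\theta)\varepsilon_k$ once $\theta$ is small enough. Then (3) gives, for every $\pi$,
$$\langle q^\pi,c_{k+1}\rangle\le\langle d^\pi,c_{k+1}\rangle\le\tfrac43g(\pi)+C\theta\varepsilon_k.$$
Combining (13), $u\ge-\xi$ and Lemma 6 with $f=c_{k+1}$ gives
$$g(\pi)\le\tfrac92\langle q^\pi,c_{k+1}\rangle+C\theta\,(g(\pi)+\varepsilon_k).$$
Here $C$ is a universal constant, independent of $k$ and $\theta$. Fix $\theta$ so that also $C\theta\le1/4$. The last two displays then imply (4) with $\varepsilon_{k+1}=\varepsilon_k/2$. ∎

**Proof of Theorem 11.** Put $S'=S-3$, $K=\lceil40T/(S'A)\rceil$ and $\Delta=\sqrt{HB/K}$. The condition on $T$ gives $\Delta\le1/(4eH^2)$.

*The MDP.* There are $S'$ decision states, and the initial state is uniform among them. In the other three states, actions have no effect:

- $\mathsf{good}$ is absorbing and has reward $1$.
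- $\mathsf{dead}$ is absorbing and has reward $0$.
- $\mathsf{leaky}$ has reward $1$. It moves to $\mathsf{dead}$ with probability $1/H$ and otherwise stays.

With $k$ steps left, their values are $k$, $0$ and $\phi(k)=\sum_{i=0}^{k-1}(1-1/H)^i$.

At a decision state, every joint action stays there with probability $1-1/H$ and otherwise exits. A *plain* action has reward $1/2$ and exits to $\mathsf{good}$ or $\mathsf{dead}$ with equal probabilities.

For $h\le H/2$, we define an action that is *special for step $h$*. Let
$$k_0=H-h,\qquad\gamma=\tfrac12\big(\phi(k_0+1)-\phi(k_0-1)\big)\in[0,1],\qquad\chi(k)=\phi(k)-\gamma k.$$
The sequence $\chi$ is concave and $\chi(k_0-1)=\chi(k_0+1)$. Its second difference at $k_0$ is $-(1-1/H)^{k_0-1}/H\le-1/(eH)$. Hence $\chi(k)\le\chi(k_0)-1/(2eH)$ for all $k\ne k_0$, and $0=\chi(0)\le\chi(k_0)\le H$.

The special action has reward $\frac12+\Delta-\frac{\chi(k_0)}{2H}\in[0,1]$. It exits to $\mathsf{leaky}$, $\mathsf{good}$ and $\mathsf{dead}$ with probabilities $\frac12$, $\frac{1-\gamma}2$ and $\frac\gamma2$. At step $h'$, its $Q_*$-value minus that of a plain action is
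$$\Delta+\frac{\chi(H-h')-\chi(k_0)}{2H}.$$
This equals $\Delta$ for $h'=h$ and is at most $0$ otherwise.

For each decision state $s$ and each $a$, draw an independent label $\tau(s,a)$ uniformly from $[A]$. If $\tau(s,a)\le H/2$, make $(a,2)$ special for step $\tau(s,a)$ at $s$. All other joint actions are plain.

*The follower.* U2 plays $b=1$, with one exception. If $\tau(s,a)=h\le H/2$, he plays $b=2$ at $(h,s,a)$ after the first $K$ visits to that triple. After $n$ pooled visits to $(s,a)$, his regret there is at most $\Delta\min\{n,K\}\le\sqrt{HBn}$. So Assumption 10 holds.

*The regret.* Draw all initial states in advance, and let $T_s$ be the number equal to $s$. For $h\le H/2$, call the $(K+1)$-th visit to $(h,s,a)$ a *probe*. It succeeds if $\tau(s,a)=h$.

The history depends on the labels only through the results of earlier probes. Given these results, the label tested by a new probe is either known to differ from $h$, or uniform over at least $A/2$ values. So each probe succeeds with conditional probability at most $2/A$.

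There are at most $T_s/K$ probes at $(h,s)$, and $\mathbb E[T_s\mid s_{t,1}=s]\le2T/S'$. A special action is played at $(h,s)$ only once a probe there succeeds. Hence, for fixed $t$ and $h\le H/2$, the probability that a special action is played in step $h$ of episode $t$ is at most
$$\frac{4T}{S'AK}\le0.1.$$

The process is still in its initial state at step $h$ with probability at least $1/2$. Independently, that state has an action special for step $h$ with probability at least $1-1/e$. So with probability at least $(1-1/e)/2-0.1>0.2$, the agents play an action with $V_{*,h}(s_{t,h})-Q_*(z_{t,h})=\Delta$.

The expected regret is the expected sum of these nonnegative gaps over $t$ and $h$. It is therefore at least
$$0.2\,\Delta\,T\lfloor H/2\rfloor=\Omega(\sqrt{H^3SABT}).$$
Some fixed choice of labels attains at least this average. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 12 (standard concentration inequalities).** *For fixed $n$, each of the following holds with probability at least $1-2e^{-\iota}$.*

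*(a) Martingale differences with $|X_j|\le F$ satisfy $\sum_{j\le n}X_j\le F\sqrt{2n\iota}\le\eta F^2n+\iota/\eta$ for all $\eta>0$.*

*(b) The average of $n$ i.i.d. variables in $[0,F]$ with variance $\sigma^2$ is within $\sqrt{2\sigma^2\iota/n}+F\iota/n$ of its mean. In particular, an empirical frequency satisfies $|\hat p-p|\le\alpha p+2\iota/(\alpha n)$ for all $\alpha\in(0,1]$.*

*(c) Adapted variables $Y_j\in[0,F]$ satisfy $\sum_{j\le n}\mathbb E[Y_j\mid\text{past}]\le2\sum_{j\le n}Y_j+2F\iota$.*

*Proof.* Parts (a) and (b) are the Azuma and Bernstein inequalities, followed by AM–GM. For (c), the bound $e^{-v}\le1-v/2$ on $[0,1]$ shows that $\exp\big(\sum_j(\mathbb E[Y_j\mid\text{past}]/2-Y_j)/F\big)$ is a supermartingale. Apply Markov's inequality. ∎

**Lemma 13.** *Fix $\eta=\iota/\lambda$ and a deterministic $f=u\mathbf 1_{z_0}$ with $0\le2\eta u\le1$. Let $r$ denote one agent's reward. Define $\Psi_{H+1}^f=0$ and*
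$$\Psi^f(z)=f(z)-\frac1\eta\log\mathbb E\big[e^{-\eta(r+\Psi_{h+1}^f(s'))}\,\big|\,z\big],\qquad\Psi_h^f(s)=\max\Psi^f(h,s,\cdot).$$
*Then $0\le\Psi^f(z)\le H-h+1+u$, and the following hold.*

*(a) $\Psi^0(z)\ge Q_*(z)-\eta H^2/8$.*

*(b) $\Psi_1^f(s_1)\ge V_1^\pi(s_1)+\frac12u\,d^\pi(z_0)-\eta H^2/4$ for every $\pi$.*

*(c) Fix $z$ and an interval $I$ of its pre-drawn outcomes. With probability at least $1-e^{-\iota}$,*
$$\sum_{j\in I}\big(r_j+\Psi_{h+1}^f(s_j')\big)\ge|I|\big(\Psi^f(z)-f(z)\big)-\lambda.$$

*Proof.* The range follows by backward induction. Let $G\in[0,H]$ and $F\in[0,u]$ be the sums of the rewards and of $f$ from the current step onward. Backward induction also gives $e^{-\eta\Psi^f}\le\mathbb E^\pi e^{-\eta(G+F)}$ for every $\pi$, starting from any state or any $z$.

For (a), take $\pi$ optimal and use Hoeffding's lemma, $\mathbb Ee^{-\eta G}\le\exp(-\eta\mathbb EG+\eta^2H^2/8)$.

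For (b), use Cauchy–Schwarz, Hoeffding's lemma and $e^{-2\eta F}\le1-\eta F$ to get
$$\mathbb Ee^{-\eta(G+F)}\le\sqrt{\mathbb Ee^{-2\eta G}\,\mathbb Ee^{-2\eta F}}\le\exp\Big(-\eta\mathbb EG+\frac{\eta^2H^2}4-\frac\eta2\mathbb EF\Big).$$

For (c), the variables $\exp\big(\eta(\Psi^f(z)-f(z)-r_j-\Psi_{h+1}^f(s_j'))\big)$ are independent with mean $1$. Apply Markov's inequality to their product. ∎
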